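# Minimax estimation of the central mean subspace with many rarely observed responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often each component of a multivariate response must be observed before the central mean subspace can be estimated. There are $q$ responses, missing at random, each with its own unknown link and its own unknown selection probability. On average, each is observed on a number of subjects of order $\lambda\le1$, out of $n\ge q\lambda^2$. The covariate dimension is fixed, the links are smooth and non-degenerate on average, and the normalized selection probabilities are bounded above and below.

Under logistic selection, uniformly consistent estimation is possible if and only if $q\lambda^3\to\infty$, and the minimax rate is $(q\lambda^3)^{-1/2}$ when the covariate density is known. Under $\alpha$-Hölder selection the condition becomes $q\lambda^4\to\infty$, and the minimax rate for a $d$-dimensional subspace is $(q\lambda^4)^{-(2\alpha+1)/(4\alpha+2+d)}$. This rate is exact up to constants when $\lambda\le q^{-\epsilon}$, and up to a subpolynomial factor otherwise. The same two thresholds govern selection of the structural dimension.

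*AMS 2010 subject classifications:* primary 62H12; secondary 62C20, 62G20

*Keywords:* Central mean subspace; Incidental parameters; Minimax rate; Missing data; Multivariate response

## 1. Introduction

Item banks, rating platforms and medical records contain very many possible outcomes, most of which are recorded for very few subjects. Let $\mathbf y=(Y_1,\dots,Y_q)^\top$ be the response and $\mathbf x\in\mathbb R^p$ the covariate vector. The central mean subspace of Cook and Li [7] is the smallest $\mathrm{span}(\beta)$ such that $E(Y_k|\mathbf x)=m_k(\beta^\top\mathbf x)$ for all $k$. Zhu and Zhong [19] estimated it by profile least squares. Fan et al. [9] extended their approach to responses missing at random (MAR), fitting a separate logistic selection probability $\pi_k(\mathbf x)$ to each response. In their theory $q$ is fixed, every $m_k$ and $\pi_k$ is estimated consistently, and the stated limit law contains no term for the estimation of $\pi_k$.

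When each response is seen only a few times, neither $m_k$ nor $\pi_k$ can be estimated. They become incidental parameters in the sense of Neyman and Scott [13], and information on $\beta$ must be pooled over responses. Pooling is delicate, because the shape of a link may be associated with the region in which its response is recorded.

Related pooling problems have been studied in multitask learning, often with growing $p$. For linear links and isotropic covariates, Tripuraneni et al. [17] gave a moment estimator, and Duchi et al. [8] showed that two observations per task suffice under very general noise. Cai et al. [3] obtained sharp or nearly sharp rates for linear tasks and for single-index tasks with a common Gaussian design. Aliakbarpour et al. [1] proved that $d+2$ observations per task are needed and suffice for distribution-free, noiseless halfspace classification. Chen et al. [6] allowed unit-specific nonparametric links, with the number of observations per unit tending to infinity. None of these works covers noisy nonparametric links, unknown response-specific designs and boundedly many observations together. The closest result on that combination is discrete: Canonne et al. [4] showed that, in testing conditional independence in many $2\times2$ tables, strata with at most three observations can be uninformative.

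In this article, we determine what can be learned in the model of [9] when the responses are many and rare. Write $\pi_k=(\lambda/n)\rho_k$ with $\rho_k$ of order one and $\lambda\le1$. Then $q\lambda^j$ is the order of the expected number of responses observed at least $j$ times. For fixed $p$, $n\ge q\lambda^2$ and the regularity conditions of Section 2, we obtain the following.

| Selection model | Observations needed on one response | Minimax rate |
|---|---|---|
| Logistic | three | $(q\lambda^3)^{-1/2}$, with known covariate density |
| $\alpha$-Hölder | four | $(q\lambda^4)^{-(2\alpha+1)/(4\alpha+2+d)+o(1)}$ |

Thus the model for the selection probabilities decides both consistency and the rate, although MAR holds and they factor out of the likelihood. This is in the spirit of Robins and Ritov [15]. Moreover, once the links are smooth enough, the second exponent depends on the smoothness of the selection probabilities and not on that of the links.

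Section 2 presents the estimators and the main results. Section 3 gives two exact examples that explain the numbers three and four, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

Let $(\mathbf x_i,\mathbf y_i,\boldsymbol\delta_i)$, $i\in\{1,\dots,n\}$, be independent copies of $(\mathbf x,\mathbf y,\boldsymbol\delta)$. We observe $\mathbf x_i$ and $\boldsymbol\delta_i$, and we observe $Y_{ik}$ when $\delta_{ik}=1$. The vectors $\boldsymbol\delta$ and $\mathbf y$ are independent given $\mathbf x$, and
$$E(Y_k|\mathbf x)=\mu_k(\mathbf x)=m_k(\beta^\top \mathbf x),\qquad \pi_k(\mathbf x)=P(\delta_k=1|\mathbf x)=\frac{\lambda}{n}\rho_k(\mathbf x).$$
As in [9], $\beta=(I_d,B^\top)^\top$ with $B\in\mathbb R^{(p-d)\times d}$ and $1\le d<p$.

Let $f$ be the density of $\mathbf x$, let $f_k=f\rho_k$, and let $\mathcal X$ be the unit ball. We write $|\cdot|$ for the Euclidean or Frobenius norm. For $\alpha>0$, $\|\cdot\|_\alpha$ is the usual Hölder norm on $\mathcal X$, with derivatives up to order $\lceil\alpha\rceil-1$. Fix $\alpha$, an integer $s\ge3\alpha+2$ and a constant $L$. The following conditions are used.

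**(C1)** $|B|\le L$, $E(Y_k^2|\mathbf x)\le L$, and the derivatives of $m_k$ of orders $0,\dots,s$ are bounded by $L$.

**(C2)** $q^{-1}\sum_k\int_{|z|\le1/2}\nabla m_k(\beta^\top z)\nabla m_k(\beta^\top z)^\top dz\succeq L^{-1}I_d$.

**(C3)** $\|f\|_\alpha\le L$. On $\mathcal X$, $f\ge L^{-1}$, $L^{-1}\le\rho_k\le L$, and $P(\delta_k=\delta_l=1|\mathbf x)\le L\pi_k\pi_l$ for $k\ne l$.

**(C4)** $\pi_k(x)=1/\{1+\exp(-\gamma_{k0}-\gamma_k^\top x)\}$ with $|\gamma_k|\le L$.

**(C5)** $\|\rho_k\|_\alpha\le L$.

Let $\mathcal P_{\rm lo}$ be the class defined by (C1)–(C4), and $\mathcal P_\alpha$ the class defined by (C1)–(C3) and (C5). Throughout,
$$0<\lambda\le1,\qquad n\ge q\lambda^2,\tag{2.1}$$
and $L\ge L_0$, $q\ge q_0$, for constants $L_0,q_0$ depending on $(p,\alpha,s)$. The constants $c,C>0$ depend only on $(p,\alpha,s,L)$.

**Remark 2.1.** Condition (C2) makes $\mathrm{span}(\beta)$ the central mean subspace. Condition (C3) replaces the usual positivity condition, and (C4) is the selection model of [9] with an intercept. The errors may be heteroscedastic and arbitrarily correlated across responses. Condition (2.1) allows of order $1/\lambda$ observed responses per subject.

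Our estimators combine observations on the same response. Put $Z_{ik}=(\mathbf x_i,Y_{ik})$. For a set $I$ of $n'$ subjects and a kernel $g$ with $j$ arguments, define
$$U_I(g)=\frac{(n/\lambda)^j\,(n'-j)!}{q\,n'!}\sum_{k=1}^q\ \sum_{\substack{i_1,\dots,i_j\in I\\ \text{distinct}}}\delta_{i_1k}\cdots\delta_{i_jk}\,g(Z_{i_1k},\dots,Z_{i_jk}).$$
We omit $I$ when all subjects are used. Let $\phi$ be a smooth radial density supported in $\mathcal X$ and positive at $0$. Put $\phi_z(x)=r^{-p}\phi\{(x-z)/r\}$, where $r\le1/10$ is a small constant fixed in the proofs. Integrals in $z$ are over $|z|\le1/2$, and $\Pi$ is the projection onto $\{|b|\le L\}$.

A rare logistic probability is nearly an exponential tilt. A product of three such tilts depends only on $x_1+x_2+x_3$, so a third observation can hold this sum fixed while the other two move freely. This combines the sufficiency argument for fixed-effects logit models [5] with the integration by parts used for average derivatives [14]. Let
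$$\widehat G=U(g_{\rm lo}),\qquad g_{\rm lo}=\frac{Y_1Y_2}{f(x_1)f(x_2)f(x_3)}\int\nabla\phi_z(x_1)\nabla\phi_z(x_2)^\top\phi_z(x_1+x_2+x_3-2z)\,dz .$$
Partition $\widehat G$ after row and column $d$, and put $\widehat B_{\rm lo}=\Pi(\widehat G_{21}\widehat G_{11}^{-1})$, or $0$ if this is undefined.

**Theorem 2.1.** *Assume (2.1) and let $M_3=1\vee q\lambda^3$. If $f$ is known, then*
$$\frac{c}{M_3}\le\inf_{\widetilde B}\sup_{\mathcal P_{\rm lo}}E|\widetilde B-B|^2\le\sup_{\mathcal P_{\rm lo}}E|\widehat B_{\rm lo}-B|^2\le\frac{C}{M_3}.$$
*Suppose instead that $f$ is replaced by an estimate $\widehat f\ge L^{-1}$ from half of the subjects, and $\widehat G$ is computed from the other half. Then the upper bound holds with the additional term $C\sup_{\mathcal P_{\rm lo}}E\sup_{|x|\le4/5}|\widehat f(x)-f(x)|^2$.*

Without a selection model we use two pairs of observations. The first pair is matched on the candidate index, as in the differencing estimator of Kyriazidou [12]. The second measures the local slope of the same link.

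Write $x=(w^\top,v^\top)^\top$ with $w\in\mathbb R^d$, and $u_b(x)=w+b^\top v$. Let $K$ be a smooth, compactly supported function on $\mathbb R^d$ with $\int K=1$ and vanishing moments of orders $1,\dots,2\lceil2\alpha\rceil+1$. With $K_h=h^{-d}K(\cdot/h)$, define
$$g_b=K_h\{u_b(x_1)-u_b(x_2)\}(Y_1-Y_2)(Y_3-Y_4)(v_1-v_2)(w_3-w_4)^\top\, r^{d-4}\!\int\prod_{l=1}^4\phi_z(x_l)\,dz .$$
Put
$$M=16\vee q\lambda^4,\qquad \kappa=\frac{2\alpha+1}{4\alpha+2+d},\qquad h=M^{-1/(4\alpha+2+d)}.$$
For constants $\eta>0$ and $\varrho\in(0,1)$ fixed in Appendix B, the algorithm is as follows.

1. Let $T=\lceil\ln M/\{5\ln(1/\varrho)\}\rceil$. Take disjoint sets $I_1,\dots,I_T$ of subjects, where $I_t$ has $\lfloor(1-\varrho)\varrho^{T-t}n\rfloor$ elements.
2. Starting from $b_0=0$, compute $b_t=\Pi\{b_{t-1}+\eta\,U_{I_t}(g_{b_{t-1}})\}$.
3. Return $\widehat B=b_T$, or $0$ if some $I_t$ has fewer than eight elements.

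This estimator needs no pilot value and no estimate of $f$, $m_k$ or $\pi_k$.

**Theorem 2.2.** *Under (2.1), $\sup_{\mathcal P_\alpha}E|\widehat B-B|^2\le CM^{-2\kappa}$.*

The next theorem shows that the exponent cannot be improved, however large $s$ is.

**Theorem 2.3.** *Under (2.1), even if $f$ is known,*
$$\inf_{\widetilde B}\sup_{\mathcal P_\alpha}E|\widetilde B-B|^2\ge M^{-2\kappa}\exp\Big(-\frac{C\ln M}{\ln\ln M}\Big).$$
*If also $\lambda\le q^{-\epsilon}$ for some $\epsilon>0$, the right-hand side can be replaced by $c_\epsilon M^{-2\kappa}$ with $c_\epsilon>0$.*

A histogram with slowly shrinking cells, truncated to $[L^{-1},L]$, makes the additional term in Theorem 2.1 tend to zero as $n\to\infty$. This gives the following corollary.

**Corollary 2.1.** *Let $q\to\infty$ under (2.1), with $f$ known or unknown. A uniformly consistent estimator of $B$ exists over $\mathcal P_{\rm lo}$ if and only if $q\lambda^3\to\infty$. One exists over $\mathcal P_\alpha$ if and only if $q\lambda^4\to\infty$.*

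We turn to the structural dimension. Let $d$ range over $\{0,\dots,p-1\}$, where $d=0$ means that all the $\mu_k$ are constant.

**Theorem 2.4.** *Let $q\to\infty$ under (2.1). A selector with $P(\widehat d=d)\to1$ uniformly over the union of the classes $\mathcal P_{\rm lo}$ exists if and only if $q\lambda^3\to\infty$. For the classes $\mathcal P_\alpha$, one exists if and only if $q\lambda^4\to\infty$. When the relevant condition fails, $d=0$ cannot be consistently distinguished from any given $d\ge1$.*

**Remark 2.2.** (a) If all the $f_k$ were known, pairs would suffice, as in [8]. The proof of Theorem 2.1, applied to the kernel $Y_1Y_2\{f_k(x_1)f_k(x_2)\}^{-1}\int\nabla\phi_z(x_1)\nabla\phi_z(x_2)^\top dz$, gives the rate $(q\lambda^2)^{-1/2}$. For example, let $\lambda=q^{-a}$ and let $f$ be known. Consistency then holds for $a<1/2$ with known selection, only for $a<1/3$ with logistic selection, and only for $a<1/4$ with smooth selection.

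(b) All lower bounds use uniform covariates and binary responses that are conditionally independent given $\mathbf x$.

## 3. Two examples

Let $\mathbf x$ be uniform on $\mathcal X$, let $Y_k\in\{-1,1\}$, and let all $\delta_k$ and $Y_k$ be independent given $\mathbf x$. A response has *type* $\omega=(\rho,\mu)$ if its mean is $\mu(x)$ and its selection odds are $\pi/(1-\pi)=\lambda\rho(x)/n$. For a finite measure $\nu$ on types, put
$$Q_\omega(x,y)=\rho(x)\{1+y\mu(x)\},\qquad G^j_\nu=\int Q_\omega^{\otimes j}\,d\nu(\omega).$$
Thus $G_\nu^0$ is the mass of $\nu$, and $G^j_\nu$ describes $j$ observations on one response after pooling over types. Lemma A.2 makes this precise. We write $\|\cdot\|$ for the $L^2$ norm under the uniform law on $(\mathcal X\times\{-1,1\})^j$, and $[\omega]$ for the unit mass at $\omega$.

### 3.1. Two observations under logistic selection

Let $\beta_l$ be the $l$th column of $\beta$ and $E_l(x)=\exp(\beta_l^\top x)$. Consider
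$$\begin{aligned}\mathsf A_\beta&=\sum_{l=1}^d\big\{[(1,E_l/10)]+[(1,-E_l/10)]+2[(E_l,0)]\big\},\\ \mathsf N_\beta&=\sum_{l=1}^d\big\{[(E_l,1/10)]+[(E_l,-1/10)]+2[(1,0)]\big\}.\end{aligned}$$
All selection probabilities here are logistic. The population $\mathsf A_\beta$ has central mean subspace $\mathrm{span}(\beta)$, whereas every mean in $\mathsf N_\beta$ is constant. Yet for both populations $G^0=4d$, $G^1=\sum_l(2+2E_l)$ and
$$G^2=\sum_l\big\{2+2E_l(x_1)E_l(x_2)(1+y_1y_2/100)\big\}.\tag{3.1}$$

### 3.2. Three observations under smooth selection

Call $\psi=(\rho,a)$ a *seed* if $\rho>0$ and $|a(\beta^\top x)|\le1/4$ on $\mathcal X$. Put $Q_{\beta,\psi}=\rho(x)\{1+y\,a(\beta^\top x)\}$. For $|t|\le\sqrt2$, define a linear operator of norm at most $2$ by
$$\mathcal T_t\{A_0(x)+yA_1(x)\}=A_0+tA_1+y(tA_0+A_1)/8 .$$
Then $\mathcal T_tQ_{\beta,\psi}=Q_\omega$ for the type
$$\omega(\beta,\psi,t)=\Big(\rho\,(1+ta),\ \frac{t+a}{8(1+ta)}\Big),\qquad a=a(\beta^\top x).$$
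Its mean is a function of $\beta^\top x$, is bounded by $1/2$, and is constant when $t=\pm1$.

Let $\sigma$ give masses $1/4,1/2,1/4$ to $-\sqrt2,0,\sqrt2$, and let $\sigma'$ be uniform on $\{-1,1\}$. Their first three moments agree. Since $\mathcal T_t$ is affine in $t$,
$$\int\mathcal T_t^{\otimes j}\,d(\sigma-\sigma')(t)=0,\qquad j\le3.\tag{3.2}$$
So drawing $t$ from $\sigma$ gives a population whose triples look exactly like those of a population with constant means. Matching three moments along a line of $2\times2$ tables is due to [4]. The operator form lets us apply that idea to an arbitrary population of seeds.

## 4. Concluding remarks

With many rare responses, logistic selection can conceal the central mean subspace from every pair of observations, and smooth selection can conceal it from every triple. Triples and quadruples, respectively, recover it with the optimal exponent.

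Our results have three limitations. For constant $\lambda$, Theorems 2.2 and 2.3 differ by a factor $M^{o(1)}$, and we do not know whether this factor is real. The tuning constants depend on $(\alpha,s,L)$, so the estimators are not adaptive. Finally, the range $\lambda\to\infty$, which connects our setting with that of [9], is not covered.

## Appendix A. Proof of Theorem 2.1

**Lemma A.1.** *Assume (C1) and (C3). Let $j\le4$, and let $I$ have $n'\ge2j$ elements. Suppose that $g$, which may depend on $k$, is affine in each $Y_l$. Suppose also that $|g|\le H(x_1,\dots,x_j)\prod_l(1+|Y_l|)$, with $H$ supported in $\mathcal X^j$. Then*
$$EU_I(g)=\frac1q\sum_k\int g\big|_{Y_l=\mu_k(x_l)}\prod_lf_k(x_l)\,dx_l,$$
$$E|U_I(g)-EU_I(g)|^2\le C\Big(\frac n{n'}\Big)^j\Big(\frac1{q\lambda^j}+\frac1n\Big)\int H^2 .$$

**Proof.** The mean follows from MAR. The statistic is a U-statistic in the subjects. By Hoeffding's variance formula [11], its variance is at most $C\sum_{e=1}^j(n')^{-e}V_e$, where $V_e$ is the largest second moment of the conditional mean of its kernel given $e$ subjects. Such a conditional mean is bounded by
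$$Cq^{-1}\sum_kH_e(x_1,\dots,x_e)\prod_{l\le e}(n/\lambda)\,\delta_{lk}(1+|Y_{lk}|),$$
where $H_e$ is a marginal integral of $H$, so that $\int H_e^2\le C\int H^2$. On $\mathcal X$,
$$E\{(n/\lambda)^2\delta_k\delta_{k'}(1+|Y_k|)(1+|Y_{k'}|)\,|\,\mathbf x\}$$
is at most $Cn/\lambda$ if $k=k'$, and at most $C$ otherwise. Hence $V_e\le C\{(n/\lambda)^e/q+1\}\int H^2$. Since $\lambda\le1$, the result follows. □

**Lemma A.2.** *In the setting of Section 3, let $\nu_0,\nu_1$ be countably supported measures with masses in $[1,C_0]$, on types with $C_0^{-1}\le\rho\le C_0$ and $|\mu|\le1/2$. There are a constant $C_*$ and probability measures $\bar\nu_\iota$, $\iota\in\{0,1\}$, with $C_*^{-1}\nu_\iota\le\bar\nu_\iota\le C_*\nu_\iota$, where $C_*$ depends only on $C_0$, such that the following holds. Assume (2.1) and*
$$q\sum_{j\ge0}\frac{(C_*\lambda)^j}{j!}\|G^j_{\nu_0}-G^j_{\nu_1}\|^2\le A.\tag{A.1}$$
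*Draw the $q$ types independently from $\bar\nu_\iota$. Then, for $q\ge q_0(A,C_0)$, the two error probabilities of every test of $\iota$ sum to at least $c(A,C_0)>0$.*

**Proof.** Let $X=(\mathbf x_1,\dots,\mathbf x_n)$, $D_\omega=\prod_i\{1+\lambda\rho(\mathbf x_i)/n\}$ and $\bar D_\omega=ED_\omega$. Both quantities lie in $[1,e^{C_0}]$, and independence gives $\mathrm{var}(D_\omega)\le C\lambda^2/n$. Put $d\bar\nu_\iota=\bar D_\omega\,d\nu_\iota/W_\iota$, where $W_\iota=\int\bar D_\omega\,d\nu_\iota\ge1$.

Given $X$, the data on the $q$ responses are independent and identically distributed. One response is observed exactly on the set $S$, with values $y_S$, with probability $P_\iota$ given by
$$W_\iota P_\iota=\Big(\frac{\lambda}{2n}\Big)^{|S|}\int\frac{\bar D_\omega}{D_\omega}\prod_{i\in S}Q_\omega(\mathbf x_i,y_i)\,d\nu_\iota .$$
Let $R_\iota$ be the same expression without the factor $\bar D_\omega/D_\omega$. Write $\mathsf h^2(P,P')=E\sum_{S,y_S}(\sqrt P-\sqrt{P'})^2$.

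The function $(\sqrt a-\sqrt b)^2$ is convex and homogeneous, and $(\lambda/2n)^{|S|}\prod_SQ_\omega$ sums to $D_\omega$. Therefore
$$\mathsf h^2(W_\iota P_\iota,R_\iota)\le\int E\big(\bar D_\omega^{1/2}-D_\omega^{1/2}\big)^2d\nu_\iota\le C\lambda^2/n\le C/q .$$
Since $G^j_{\nu_\iota}\ge(2C_0)^{-j}$, a suitable choice of $C_*$ gives
$$\mathsf h^2(R_0,R_1)=\sum_j\binom nj\Big(\frac\lambda n\Big)^j\big\|(G^j_{\nu_0})^{1/2}-(G^j_{\nu_1})^{1/2}\big\|^2\le A/q .$$
The vectors $(W_\iota P_\iota)^{1/2}$ have norms $W_\iota^{1/2}\ge1$, so normalizing them at most doubles their distance. Thus $\mathsf h^2(P_0,P_1)\le C(1+A)/q$.

By Jensen's inequality, the Hellinger affinity of the full data is at least $\{1-C(1+A)/q\}^q$. By Le Cam's inequality [18, Chapter 2], the two error probabilities sum to at least half the square of the affinity. □

We apply Lemma A.2 only with $|B|\le1$. The links are then multiplied by a fixed smooth cutoff that equals one on $|u|\le2$ and vanishes for $|u|\ge3$, which does not change the means. For $L\ge L_0$, all required conditions other than (C2) will hold for every type used.

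For $d\ge1$, each prior will give probability at least $c$ to each of finitely many types whose matrices in (C2) have a uniformly positive definite sum. By Chebyshev's inequality, (C2) then fails with probability $O(1/q)$ for $L\ge L_0$. Consequently, if the two priors have parameters $B$ at distance $\theta$ and (A.1) holds with $A\le C$, the minimax risk is at least $c\theta^2$.

We write $\beta_\tau$ for the matrix with $\beta_\tau^\top x=(x_1+\tau x_p,x_2,\dots,x_d)^\top$, $0\le\tau\le1$. In this formula the subscripts on $x$ denote coordinates.

**Upper bound.** The loss is bounded, so we may assume that $M_3$, and hence $n$, is large. Put $\rho_k^\circ(x)=(n/\lambda)\exp(\gamma_{k0}+\gamma_k^\top x)$. On $\mathcal X$ we have $L^{-1}\le\rho_k^\circ\le2L$ and $|\rho_k-\rho_k^\circ|\le C/n$.

With $t=x_1+x_2+x_3-2z$,
$$\rho_k^\circ(x_1)\rho_k^\circ(x_2)\rho_k^\circ(x_3)=\rho_k^\circ(z)^2\rho_k^\circ(t).$$
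All three points lie within $3r$ of $z$. Change variables from $x_3$ to $t$, and integrate by parts in $x_1$ and $x_2$. This gives $E\widehat G=\beta\Sigma\beta^\top+O(1/n)$, where
$$\Sigma=\frac1q\sum_k\int\rho_k^\circ(z)^2\Big(\int\phi_z\rho_k^\circ\Big)\,\bar m_k(z)\bar m_k(z)^\top dz,\qquad \bar m_k(z)=\int\phi_z(x)\nabla m_k(\beta^\top x)\,dx .$$
Since $\bar m_k(z)=\nabla m_k(\beta^\top z)+O(r)$, condition (C2) gives $\Sigma\succeq(2L^4)^{-1}I_d$ for a small constant $r$. Lemma A.1 and (2.1) yield
$$E|\widehat G-\beta\Sigma\beta^\top|^2\le C/M_3.\tag{A.2}$$
The relevant blocks of $\beta\Sigma\beta^\top$ are $\Sigma$ and $B\Sigma$. Hence $|\widehat B_{\rm lo}-B|\le C|\widehat G-\beta\Sigma\beta^\top|$ when the last norm is below a small constant. The same inequality holds otherwise, because the loss is bounded.

Replacing $f$ by $\widehat f$ changes the conditional mean of $\widehat G$ by at most $C\sup_{|x|\le4/5}|\widehat f-f|$, and leaves the variance bound unchanged. This proves both upper bounds.

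**Lower bound.** Let $\theta=M_3^{-1/2}$, and put
$$\nu_0=\mathsf A_{\beta_0}+\mathsf N_{\beta_\theta},\qquad \nu_1=\mathsf A_{\beta_\theta}+\mathsf N_{\beta_0},$$
where $\beta_0$ and $\beta_\theta$ are the matrices $\beta_\tau$ at $\tau=0$ and $\tau=\theta$. These populations have index matrices $\beta_0$ and $\beta_\theta$, respectively. By Section 3.1, $G^j_{\nu_0}=G^j_{\nu_1}$ for $j\le2$. Each $Q_\omega$ is Lipschitz in $\tau$, so $\|G^j_{\nu_0}-G^j_{\nu_1}\|\le C^j\theta$ for $j\ge3$. Thus (A.1) holds with $A\le Cq\lambda^3\theta^2\le C$. The links $e^{u_l}/10$ ensure (C2), and Lemma A.2 completes the proof. □

## Appendix B. Proof of Theorem 2.2

We may assume that $M$ is large. Let $\Delta=B-b$ with $|b|\le L$. By Lemma A.1,
$$\Psi(b):=EU_I(g_b)=\frac1q\sum_k\int J_k(z)S_k(z)^\top dz,$$
where, with $a=\phi_zf_k$, $u=u_b(x)$ and $u'=u_b(x')$,
$$\begin{aligned}J_k&=r^{d-2}\iint K_h(u-u')\,a(x)a(x')\{\mu_k(x)-\mu_k(x')\}(v-v')\,dx\,dx',\\ S_k&=r^{-2}\iint a(x)a(x')\{\mu_k(x)-\mu_k(x')\}(w-w')\,dx\,dx'.\end{aligned}$$
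Below, the constants in $O(\cdot)$ do not depend on $r$, while those in $O_r(\cdot)$ may. Put $\bar r=r^{\alpha\wedge1}$. On the support of $\phi_z$ we have $f_k=f_k(z)+O(\bar r)$. Taylor expansion and radial symmetry give
$$S_k=c_\phi f_k(z)^2\nabla m_k(\beta^\top z)+O(\bar r),\qquad c_\phi=\frac2p\int|x|^2\phi(x)\,dx.\tag{B.1}$$

For $J_k$, put $t=u-u'$ and note that $\beta^\top x-t=\beta^\top x'+\Delta^\top(v-v')$. Decompose
$$\mu_k(x)-\mu_k(x')=\{m_k(\beta^\top x)-m_k(\beta^\top x-t)\}+\{m_k(\beta^\top x-t)-m_k(\beta^\top x')\}.\tag{B.2}$$

The second term equals $(v-v')^\top\Delta\{\nabla m_k(\beta^\top z)+O(r)\}$. The map $x\mapsto(u,v)$ has Jacobian one. After rescaling by $r$, the contribution of this term to $J_k$ is
$$f_k(z)^2\,\Gamma(b)\Delta\nabla m_k(\beta^\top z)+O\{(\bar r+h/r)|\Delta|\},$$
where
$$\Gamma(b)=\iiint\phi(u-b^\top v,v)\,\phi(u-b^\top v',v')\,(v-v')(v-v')^\top du\,dv\,dv'.$$
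This matrix is continuous and positive definite, so $\Gamma(b)\succeq cI$ on $|b|\le L$.

Expand the first term of (B.2) in $t$ to order $\ell=\lceil2\alpha\rceil$. The remainder contributes $O_r(h^{\ell+1})$. For fixed $v,v'$, each multi-index $e$ with $1\le|e|\le\ell$ contributes a bounded multiple of
$$h^{|e|}\iint\widetilde K_h(u-u')A_1(u)A_2(u')\,du\,du',\qquad \widetilde K(t)=t^eK(t).\tag{B.3}$$
Here $A_1=a\,\partial^em_k(\beta^\top\cdot)$ and $A_2=a$, regarded as functions of $u$.

Since $s\ge\ell+\lceil\alpha\rceil$, both functions are compactly supported with $\alpha$-Hölder norm $O_r(1)$. They therefore lie in the Besov space $B^\alpha_{2,\infty}$ [10, Chapter 4], and their Fourier transforms satisfy
$$\int_{R\le|\xi|\le2R}|\widehat A_i(\xi)|^2d\xi=O_r(R^{-2\alpha}).$$
The moment conditions on $K$ bound the Fourier transform of $\widetilde K$ by $C\min(1,|\xi|^{\ell+1})$. By Plancherel's identity and the Cauchy–Schwarz inequality, the integral in (B.3) is
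$$O_r\Big[\sum_{R\in2^{\mathbb Z}}\min\{1,(hR)^{\ell+1}\}R^{-2\alpha}\Big]=O_r(h^{2\alpha}).$$
This doubling of the smoothness is familiar from quadratic functionals [2].

Combining these bounds gives
$$\Psi(b)=c_\phi\Gamma(b)\Delta\Sigma'+O\{(\bar r+h/r)|\Delta|\}+O_r(h^{1+2\alpha}),$$
where $\Sigma'=q^{-1}\sum_k\int f_k(z)^4\nabla m_k(\beta^\top z)\nabla m_k(\beta^\top z)^\top dz\succeq L^{-9}I_d$.

Now fix $r$ small. For small $h$, we obtain $\Psi=\Psi_0+O(h^{1+2\alpha})$ with
$$\mathrm{tr}(\Delta^\top\Psi_0)\ge c|\Delta|^2,\qquad|\Psi_0|\le C|\Delta|,$$
for all $|b|\le L$. Hence there are constants $\eta>0$ and $\varrho\in(0,1)$ such that
$$|\Delta-\eta\Psi(b)|^2\le\varrho^5|\Delta|^2+Ch^{2+4\alpha}.$$

The kernel $g_b$ has an envelope with $\int H^2\le Ch^{-d}$. Also $n\ge M$ and $\varrho^T\ge\varrho M^{-1/5}$, so each $I_t$ has at least $\max(8,c\varrho^{T-t}n)$ elements. The subjects in $I_t$ are independent of $b_{t-1}$, and $\Pi$ does not increase the distance to $B$. Lemma A.1 therefore gives
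$$E|b_t-B|^2\le\varrho^5E|b_{t-1}-B|^2+Ch^{2+4\alpha}+C\varrho^{-4(T-t)}h^{-d}/M .$$
Iterating, and using $\varrho^{5T}\le1/M$,
$$E|b_T-B|^2\le C\big(M^{-1}+h^{2+4\alpha}+h^{-d}/M\big)\le CM^{-2\kappa}.\qquad\square$$

## Appendix C. Proof of Theorem 2.3

As in the lower bounds of Robins et al. [16], the priors make the selection probability and the regression function dependent. Here the dependence is constructed by interpolation. A small change of $\beta$ is absorbed by changing the link at the observed points, which succeeds unless some of their indices nearly coincide.

Fix an integer $N\ge4$. No constant $C$ below depends on $N$. Let $\mathcal A$ be the set of polynomials $a(u)=\sum_ea_eu^e$ on $\mathbb R^d$, of degree at most $N$, with $\sum_e|a_e|4^{|e|}\le1/4$. On $|u|\le3$ they are bounded by $1/4$, and their derivatives of any fixed order are bounded uniformly in $N$. Let
$$\mathcal S=\{(\rho,a):\ \rho\ge1/4,\ \|\rho\|_\alpha\le2,\ a\in\mathcal A\},\qquad F_\tau(\psi)=\big(Q_{\beta_\tau,\psi}^{\otimes j}\big)_{j=0}^N .$$
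We regard $F_\tau(\psi)$ as an element of the orthogonal sum of the $L^2$ spaces, and call its $j$th component *level* $j$. Let $\mathcal K_\tau$ be the set of finite sums $\sum_lc_lF_\tau(\psi_l)$ with $\psi_l\in\mathcal S$ and $\sum_l|c_l|\le1$.

**Lemma C.1.** *There is a constant $C_1\ge1$ such that, for all $R\ge1$, $\tau\in[0,1]$ and $\psi\in\mathcal S$,*
$$\mathrm{dist}\big\{\partial_\tau F_\tau(\psi),\ C_1^NR^{1+2\alpha}\mathcal K_\tau\big\}\le C_1^NR^{-d/2}.$$

**Proof.** Level $0$ of the derivative vanishes. Fix $1\le j\le N$ and $\psi=(\rho,a)$. For points $x_1,\dots,x_j$, write $u_i=\beta_\tau^\top x_i$ and $z_{il}=u_i-u_l$. Let $g(x)=\partial_\tau a(\beta_\tau^\top x)$, so that $\|g\|_\alpha\le C$. Level $j$ of $\partial_\tau F_\tau(\psi)$ is
$$\prod_i\rho(x_i)\sum_iy_i\,g(x_i)\prod_{l\ne i}\{1+y_la(u_l)\}.\tag{C.1}$$

*Step 1: interpolation.* Choose $\vartheta$ with $(1+\alpha)/(1+2\alpha)<\vartheta<1$. Write $\bar\zeta=1\vee\zeta$, and let
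$$\Omega=\Big\{\zeta\in(0,\infty)^{j-1}:\ \bar\zeta_l\prod_{l'\ne l}\bar\zeta_{l'}^{\,\vartheta}\le R\ \text{ for every } l\Big\}.$$
Define a polynomial in $u$ of degree at most $j-1$, symmetric in $x_1,\dots,x_j$, by
$$P_x(u)=\sum_ig(x_i)\int_\Omega\prod_{l\ne i}\Big\{2\zeta_l\,(u-u_l)^\top z_{il}\,e^{-\zeta_l^2|z_{il}|^2}\,d\zeta_l\Big\}.$$
For $j=1$ it is the constant $g(x_1)$.

At $u=u_i$ only the $i$th summand survives, so $P_x(u_i)=g(x_i)\chi_i$. Here $\chi_i$ is the conditional probability, given the $x$'s, that $(\zeta_l)_{l\ne i}\in\Omega$ when $\zeta_l=\mathcal E_l^{1/2}/|z_{il}|$ and the $\mathcal E_l$ are independent standard exponential variables.

Given $x_i$ alone, these $\zeta_l$ are independent. Since $u_l$ has a bounded density, $P(\bar\zeta_l>t\,|\,x_i)\le Ct^{-d}$ for all $t>0$. Because $\vartheta<1$, it follows that $E(\bar\zeta_l^{\,\vartheta d}|x_i)\le C$. A union bound now gives
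$$E(1-\chi_i)^2\le E(1-\chi_i)\le C^jR^{-d}.$$
Let $D_j$ be (C.1) with $g(x_i)$ replaced by $P_x(u_i)$. Then $D_j$ is within $C^jR^{-d/2}$ of (C.1) in $L^2$.

*Step 2: separation of variables.* There is a $\mathbb C^d$-valued Schwartz function $\Phi$ with
$$\zeta z\,e^{-\zeta^2|z|^2}=\int\Phi(\xi)\,e^{\mathrm i\zeta\xi^\top z}\,d\xi .$$
Insert this for each $l\ne i$, and expand each inner product with $u-u_l$ into its $2d$ terms. This writes $P_x(u)\prod_i\rho(x_i)$ as a sum of at most $C^j$ integrals over $\zeta\in\Omega$ and $(\xi_l)$, with weights bounded by $\prod_l2|\Phi(\xi_l)|$. Each integrand is a monomial in $u$ times a product $\varphi_1(x_1)\cdots\varphi_j(x_j)$.

For $l\ne i$, the factor $\varphi_l$ is $\rho\,e^{-\mathrm i\zeta_l\xi_l^\top u_l}$, possibly multiplied by a coordinate of $-u_l$. The remaining factor is $\varphi_i=\rho g\exp(\mathrm i\sum_l\zeta_l\xi_l^\top u_i)$. Hence
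$$\|\varphi_l\|_\alpha\le C\bar\zeta_l^{\,\alpha}(1+|\xi_l|)^\alpha,\qquad\|\varphi_i\|_\alpha\le C\max_l\bar\zeta_l^{\,\alpha}\prod_l(1+|\xi_l|)^\alpha .$$
The $\xi$ integrals cost a factor $C^j$. For $j\ge2$, integrating first over the largest $\zeta_l$ gives
$$\int_\Omega\max_l\bar\zeta_l^{\,\alpha}\prod_l\bar\zeta_l^{\,\alpha}\,d\zeta\le jR^{1+2\alpha}\Big(\int_0^\infty\bar\zeta^{\,\alpha-\vartheta(1+2\alpha)}d\zeta\Big)^{j-2}\le C^jR^{1+2\alpha},$$
by the lower bound on $\vartheta$.

Take real parts and normalize the factors and the monomials, at a further cost $C^j$. By symmetry in $x_1,\dots,x_j$, each product may be replaced by its symmetrization. With independent random signs $\epsilon_l$, the polarization identity is
$$\mathrm{Sym}(\varphi_1\otimes\dots\otimes\varphi_j)=\frac{j^j}{j!}\,E\Big\{\epsilon_1\cdots\epsilon_j\Big(\frac1j\sum_l\epsilon_l\varphi_l\Big)^{\otimes j}\Big\}.$$
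Since $j^j/j!\le e^j$, we obtain
$$P_x(u)\prod_i\rho(x_i)=\int P(u)\prod_i\varphi(x_i)\,d\Lambda(\varphi,P).$$
Here $\|\varphi\|_\alpha\le1$, $P\in\mathcal A$, and the signed measure $\Lambda$ has total variation at most $C^jR^{1+2\alpha}$. Consequently
$$D_j=\int\partial_\varepsilon Q_{\beta_\tau,(\varphi,\,a+\varepsilon P)}^{\otimes j}\Big|_{\varepsilon=0}\,d\Lambda(\varphi,P),\tag{C.2}$$
where the formula for $Q$ is extended to signed $\varphi$.

*Step 3: return to admissible seeds.* Consider
$$(t_0,t_1,\varepsilon)\mapsto F_\tau\{t_0+t_1\varphi,\ (1-\varepsilon)a+\varepsilon P\}\quad\text{on }[1/2,1]\times[-1/4,1/4]\times[0,1].$$
All these seeds belong to $\mathcal S$, and the map is a polynomial of degree at most $N$ in each variable. Lagrange interpolation at equally spaced nodes expresses each coefficient as a combination of values with total weight at most $C^N$.

Level $j'$ of the map is homogeneous of degree $j'$ in $(t_0,t_1)$. Therefore the coefficient of $t_0^0t_1^j\varepsilon$ vanishes outside level $j$. At level $j$ it is the integrand of (C.2) with $P-a$ in place of $P$. Repeat the argument with $-P$ and take half the difference.

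This shows that the integrand of (C.2), placed at level $j$ with zeros elsewhere, belongs to $C^N\mathcal K_\tau$. Hence $D_j$, placed in the same way, belongs to the closure of $C^NR^{1+2\alpha}\mathcal K_\tau$. Summing over $j\le N$ proves the lemma. □

Let $\psi_*=(1,a_*)\in\mathcal S$, where $a_*(u)=|u|^2/(64d)$.

**Lemma C.2.** *If $0<\theta\le C_1^{-N}/4$, there are countably supported positive measures $\varpi_0,\varpi_1$ on $\mathcal S$, each of mass at most $3$ and giving mass at least $1$ to $\psi_*$, such that*
$$\Big\|\int F_0\,d\varpi_0-\int F_\theta\,d\varpi_1\Big\|^2\le C^N\theta^{1/\kappa}.$$

**Proof.** Choose $R\ge1$ with $\theta C_1^NR^{1+2\alpha}=1/4$, and put $\mathcal D=\theta C_1^NR^{-d/2}$. Since $1/\kappa=2+d/(1+2\alpha)$, we have $\mathcal D^2\le C^N\theta^{1/\kappa}$.

Divide $[0,\theta]$ into $J$ equal steps. The derivative $\partial_\tau^2F_\tau$ is bounded uniformly over $\mathcal S$. For large $J$, Lemma C.1 therefore writes $F_{\tau+\theta/J}(\psi)$ as the sum of $F_\tau(\psi)$, an element of $(4J)^{-1}\mathcal K_\tau$, and an error of norm at most $2\mathcal D/J$. Composing the $J$ steps gives, for every $\psi\in\mathcal S$,
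$$\Big\|F_\theta(\psi)-F_0(\psi)-\sum_{\psi'}\mathsf K(\psi,\psi')F_0(\psi')\Big\|\le3\mathcal D .$$
Each row of $\mathsf K$ has finite support and absolute sum at most $e^{1/4}-1<1/2$.

Let $|\mathsf K|$ be the entrywise absolute value, and let measures act on the left. Put
$$\varpi_1=[\psi_*]\sum_{i\ge0}|\mathsf K|^i,\qquad\varpi_0=\varpi_1+\varpi_1\mathsf K .$$
Then $\varpi_1$ has mass at most $2$, and
$$\varpi_0\ge\varpi_1-\varpi_1|\mathsf K|=[\psi_*].$$
So $\varpi_0$ is positive, and its mass is at most $3$. Integrating the preceding error bound against $\varpi_1$ bounds the required norm by $6\mathcal D$. □

**Proof of the theorem.** Let $\langle\beta,\varpi,\sigma\rangle$ be the image of $\varpi\otimes\sigma$ under the map $(\psi,t)\mapsto\omega(\beta,\psi,t)$ of Section 3.2. Put
$$\nu_0=\langle\beta_0,\varpi_0,\sigma\rangle+\langle\beta_\theta,\varpi_1,\sigma'\rangle,\qquad\nu_1=\langle\beta_\theta,\varpi_1,\sigma\rangle+\langle\beta_0,\varpi_0,\sigma'\rangle .$$
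The $\sigma'$ parts have constant means, so the index matrices are $\beta_0$ and $\beta_\theta$, respectively. All types satisfy (C1), (C3), (C5) and the bounds in Lemma A.2, with constants independent of $N$. Each measure gives mass at least $1/2$ to a type with link $a_*/8$, which ensures (C2).

For every $j$,
$$G^j_{\nu_0}-G^j_{\nu_1}=\Big\{\int\mathcal T_t^{\otimes j}\,d(\sigma-\sigma')\Big\}\Big(\int Q_{\beta_0,\psi}^{\otimes j}\,d\varpi_0-\int Q_{\beta_\theta,\psi}^{\otimes j}\,d\varpi_1\Big).$$
This vanishes for $j\le3$, by (3.2). For $4\le j\le N$, its squared norm is at most $C^N\theta^{1/\kappa}$, by Lemma C.2. For $j>N$, its squared norm is at most $C^j$. The left-hand side of (A.1) is therefore at most
$$C^NM\theta^{1/\kappa}+q\sum_{j>N}\frac{(C\lambda)^j}{j!}.$$

Let $N\ge4$ be the least integer for which the second term is at most $1$. Since $q\lambda^j\le M$ for $j\ge4$, we have $N\le C\ln M/\ln\ln M$. If $\lambda\le q^{-\epsilon}$, then $q\lambda^j\le1$ for $j\ge1/\epsilon$, and $N$ is bounded by a constant depending on $\epsilon$.

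Take $\theta=C_2^{-N}M^{-\kappa}$, with $C_2$ large enough that Lemma C.2 applies and the first term is at most $1$. Then (A.1) holds with $A=2$. By Lemma A.2, the minimax risk is at least $cC_2^{-2N}M^{-2\kappa}$, which proves both assertions. □

## Appendix D. Proof of Theorem 2.4

**Sufficiency.** Choose $r$ small enough for all values of $d$. Note that $\beta^\top\beta\succeq I_d$.

In the logistic model, $\beta\Sigma\beta^\top$ has $d$ eigenvalues of size at least $(2L^4)^{-1}$, and its other eigenvalues vanish. Let $\widehat d$ count the singular values of $\widehat G$ that exceed $(4L^4)^{-1}$. By (A.2) and Weyl's inequality, $P(\widehat d\ne d)\to0$ when $q\lambda^3\to\infty$. The same holds with a histogram in place of $f$, because $n\ge q\lambda^3\to\infty$.

For $\mathcal P_\alpha$, use the kernel
$$g=r^{-4}(Y_1-Y_2)(Y_3-Y_4)(x_1-x_2)(x_3-x_4)^\top\int\prod_{l=1}^4\phi_z(x_l)\,dz .$$
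The expansion leading to (B.1) gives $EU(g)=c_\phi^2\beta\Sigma'\beta^\top+O(\bar r)$. Lemma A.1 bounds the variance by $C/(q\lambda^4)$. For a small constant $r$, the number of singular values of $U(g)$ exceeding $c_\phi^2L^{-9}/2$ therefore equals $d$ with probability tending to one.

**Necessity.** Pass to a subsequence on which $q\lambda^3$, respectively $q\lambda^4$, is bounded, and fix $d\ge1$.

In the logistic model take $\nu_0=\mathsf A_{\beta_0}$ and $\nu_1=\mathsf N_{\beta_0}$. In the Hölder model take $\nu_0=\langle\beta_0,[\psi_*],\sigma\rangle$ and $\nu_1=\langle\beta_0,[\psi_*],\sigma'\rangle$. In both cases the structural dimensions are $d$ and $0$.

By (3.1) and (3.2), the functions $G^j$ agree for $j\le2$ and $j\le3$, respectively. Their differences are at most $C^j$ for larger $j$. Thus (A.1) holds with $A$ bounded, and Lemma A.2 keeps the sum of the error probabilities of every test away from zero. □
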